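# Circular Belief Propagation Learns Asymptotically Exact Inference in Dense Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circular Belief Propagation (CBP) is a variant of Belief Propagation (BP) whose parameters are fitted once to a graphical model and then reused for every input. Experiments on nine-node spin glasses have found it nearly exact where BP fails. We prove this separation for large graphs of the same ensemble, which lie deep in the glassy phase. A number of training examples independent of the size of the graph suffices to make CBP globally convergent, with arbitrarily small mean squared error after seven iterations. On the complete graph, BP run for any fixed number of iterations is asymptotically no better than random signs. We also show that a bounded number of examples stops being sufficient once the strength of the inputs diverges.

## 1 Introduction

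Many inference problems keep the model fixed and change only the evidence. It then makes sense to solve a few instances at great cost and use them to train a fast algorithm for the others. Circular Belief Propagation (Bouttier et al., 2024) follows this approach. It adds four families of parameters to Belief Propagation (Pearl, 1988), in order to compensate for information that returns to its source through cycles.

Bouttier et al. tested CBP on Erdős–Rényi graphs with standard Gaussian couplings and inputs. After training on 200 examples it was nearly exact, even on complete graphs, while BP oscillated. They also proved that some choice of parameters makes CBP converge, but that theorem says nothing about accuracy. Their random graphs had nine nodes, and there is good reason to doubt that the observation scales. The couplings do not shrink as the graph grows, so large instances are spin glasses at vanishing temperature, and their marginals depend chaotically on the couplings.

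We show that the observation does scale. On large dense graphs of this ensemble, CBP can be trained to any accuracy from a bounded number of examples while converging for every input. The result follows from a criterion that applies to arbitrary couplings, in which the cost of training is controlled by the total posterior variance.

Section 2 recalls the algorithm, Section 3 states the main results, and Section 4 compares them with earlier work. Section 5 describes a family of maps that convergent CBP can compute, and Section 6 shows how to learn the right one. Full proofs are in the Appendices.

## 2 Background

### 2.1 Inference in Ising models

Let $J$ be a symmetric $n\times n$ matrix with zero diagonal, and let $G$ be the graph of its nonzero entries. An input $h\in\mathbb R^n$ defines a distribution on $\{\pm1\}^n$:
$$\pi_h(x)=e^{H(x)+h\cdot x-F(h)},\qquad H(x)=\sum_{i<j}J_{ij}x_ix_j .$$
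The normalization $F$ is even and convex. The marginals are encoded by the mean $m(h)=\nabla F(h)$.

Inputs are drawn as $h=\sigma g$, where $g$ is a standard Gaussian vector and $\sigma>0$ is the *input strength*. A *training example* is an independent input together with its label $\xi(h)=\operatorname{sgn}m(h)$, where $\operatorname{sgn}0=1$. Thus we only need to be told the more likely value of each variable.

In the ensemble $\mathcal S(n,p)$, each edge is present independently with probability $p$ and carries an independent $\mathcal N(0,1)$ coupling. The main experiment of Bouttier et al. (2024) uses $n=9$, $0.2\le p\le1$ and $\sigma=1$. The case $p=1$ is the Sherrington–Kirkpatrick (SK) model at inverse temperature $\sqrt n$.

### 2.2 Circular Belief Propagation

With $f(x,J)=\operatorname{artanh}(\tanh J\tanh x)$, the parallel, undamped updates of CBP are
$$B_i^t=\kappa_i\Big(\gamma_ih_i+\sum_{j\in\mathcal N(i)}M^t_{j\to i}\Big),\qquad M^{t+1}_{i\to j}=f\big(B^t_i-\alpha_{ij}M^t_{j\to i},\,\beta_{ij}J_{ij}\big).\tag{1}$$
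The parameters are real and do not depend on $h$. Both $\alpha$ and $\beta$ are symmetric. Setting all parameters to 1 gives BP. The estimate of $m_i$ is $\tanh B_i$, so the mean squared error of the estimated marginal probabilities is
$$L(B,h)=\frac1{4n}\,\|\tanh B-m(h)\|^2 .$$
Throughout, $C$ denotes a constant that may change between occurrences. It is absolute unless stated otherwise.

## 3 Accuracy of Circular BP on dense spin glasses

### 3.1 Main results

We call a set of parameters *$\varepsilon$-accurate* if both of the following hold.

1. For every $h\in\mathbb R^n$, CBP has a unique fixed point and converges to it at a linear rate from every initialization $M^0$.
2. $\mathbb E_h\sup_{M^0}\sup_{t\ge7}L(B^t,h)\le\varepsilon$.

**Theorem 3.1.** *Fix $p\in(0,1]$, $\sigma>0$ and $\varepsilon\in(0,1)$. There is a training procedure that uses at most*
$$\exp\Big(\big(C(1+\sigma)/(p\varepsilon)\big)^C\Big)$$
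*examples and has the following property. For $J\sim\mathcal S(n,p)$ and all sufficiently large $n$, it returns $\varepsilon$-accurate parameters with probability at least $1-\varepsilon$. The resulting beliefs depend on $J$ only through $G$ and the examples.*

In particular, the infimum of the test loss over the parameters of CBP tends to zero in probability. BP behaves in the opposite way.

**Theorem 3.2.** *Let $p=1$, and fix $\sigma>0$ and $T\ge1$. For BP started from $M^0=0$,*
$$\lim_{n\to\infty}\mathbb E\,L(B^T,h)=\tfrac12 .$$

This is the limiting loss of independent random signs. The constant estimate $B=0$ has limiting loss $1/4$.

The last result shows that the assumption of bounded input strength in Theorem 3.1 is sharp.

**Theorem 3.3.** *There is an absolute constant $\varepsilon_1>0$ with the following property. Let $p=1$, fix $N$, and let $\sigma_n\to\infty$ with $\sigma_n=o(\sqrt n)$. Consider any predictor of the marginals that is given $\sigma$, $N$ examples and the test input, and has no other access to $J$. For all large $n$, its expected loss exceeds $\varepsilon_1$ at some $\sigma\in[\sigma_n/2,\sigma_n]$.*

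### 3.2 Interpretation

An input of the same size as the couplings acts like a few additional spins. It changes the free energy by only $O(\sqrt n)$, so it effectively chooses among a bounded number of valleys of $H$. These valleys move under any small perturbation of $J$, which is why BP misses them. A few examples reveal them, however. The choice between them then depends on finitely many linear statistics of the input, and CBP can compute it.

## 4 Related work

### 4.1 Message passing on graphs with cycles

Wiegerinck and Heskes (2002), Yoon et al. (2018) and Kuck et al. (2020) also tune or learn message updates, and evaluate their accuracy empirically. The convergence theorem of Bouttier et al. (2024) adapts the contraction argument of Mooij and Kappen (2007). Rigorous analyses of iterative methods for dense spin glasses (Bolthausen, 2014; Fan et al., 2022, 2026) concern the replica-symmetric regime. We know of no earlier guarantee for the marginals of a trained message-passing algorithm in the glassy phase.

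The use of disorder chaos as an obstruction to stable algorithms comes from El Alaoui et al. (2022). The additional difficulty in Theorem 3.2 is that BP has no dimension-free Lipschitz bound at this temperature.

### 4.2 Energy landscapes and low-dimensional structure

The SK Hamiltonian has many nearly orthogonal states within $o(n^{3/2})$ of its maximum (Chatterjee, 2009; Chen et al., 2018). The closest structural result is that of Chatterjee and Ray (2024, Proposition 3.2.3), who show that only boundedly many very different states lie within $O(\sqrt n)$ of the maximum. Lemma C.1 and Theorem 6.2 give a quantitative counterpart for posterior means. Such a count does not say which valley an input selects, since the selection also depends on fluctuations inside each valley. Our main task is to learn this selection and to compute it with (1).

Several of our tools are borrowed. Eldan (2018) measures complexity by the Gaussian width of a set of gradients. Restricting a function to the span of sampled gradients is the active subspace method (Constantine et al., 2014). Klivans et al. (2008) derive Hermite approximations from noise sensitivity. Adding spins and adding fresh couplings are the cavity and stochastic stability arguments of Aizenman et al. (2003) and Aizenman and Contucci (1998).

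## 5 Convergence and expressive power of Circular BP

A *$q$-core* of $G$ is a clique, divided into $4q$ nonempty groups of equal size, such that all but at most $n/q$ nodes lie outside the clique and have a neighbor in every group. The nodes with these two properties are called *visible*.

**Theorem 5.1.** *Suppose that $G$ has a $q$-core, and partition the visible nodes into at most $q$ classes. Let $u_1,\dots,u_R\in\mathbb R^n$, with $R\le q$, be constant on each class and zero on the other nodes. For real numbers $a_k$, put*
$$v(h)=\sum_{k=1}^Ra_k\,u_k\tanh(u_k\cdot h).\tag{2}$$
*There are parameters, indexed by small $\eta>0$, for which CBP converges at a linear rate to a unique fixed point, for every input and initialization. Moreover, for every $h$ and every visible $i$,*
$$\lim_{\eta\to0}\ \sup_{M^0}\ \sup_{t\ge7}\ |B_i^t-v_i(h)|=0 .$$

Each visible node must both supply its input and display the output, so the output threatens to contaminate the computation. The construction in Appendix B removes this echo in two ways. The loop correction $\alpha$ cancels it on single edges, and pairs of nodes with opposite $\kappa$ cancel it around cycles. Convergence therefore requires no bound on the Lipschitz constant of $v$.

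## 6 Approach for learning the parameters

### 6.1 Supervised learning procedure

The procedure has integer settings $K,D,N'$ and a gain $\Lambda$. It uses $K+N'$ examples $(\sigma g^b,\xi^b)$ and a core of $G$.

1. Set the non-visible coordinates of the first $K$ labels to zero, and let $V$ be the span of the resulting vectors.
2. Take the orthonormal Hermite polynomials $\mathrm{He}_\nu$ in an orthonormal basis of $V$, with even total degree $2\le|\nu|\le D$. Put $\psi_\nu=\nabla\mathrm{He}_\nu/\sqrt{|\nu|}$ and
$$\hat v(g)=\sum_\nu\Big(\frac1{N'}\sum_{b=K+1}^{K+N'}\xi^b\cdot\psi_\nu(g^b)\Big)\psi_\nu(g).$$
3. Approximate $h\mapsto\Lambda\hat v(h/\sigma)$ by a map of the form (2), and apply Theorem 5.1.

### 6.2 Guarantees

Define the *width* of a model as its rescaled total posterior variance:
$$w=\frac{\sigma}{\sqrt n}\,\mathbb E_h\sum_{i=1}^n\big(1-m_i(h)^2\big).\tag{3}$$

**Theorem 6.1.** *For $W\ge1$ and $\varepsilon\in(0,1)$, there are an integer $q$ and settings with $K+N'\le\exp(CW^{10}/\varepsilon^{22})$ such that the following holds. Let $J$ be any coupling matrix whose graph has a $q$-core. If $w\le W$ and $\sigma\sqrt n\ge q$, the procedure returns $\varepsilon$-accurate parameters with probability at least $1-\varepsilon$.*

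**Theorem 6.2.** *If $J\sim\mathcal S(n,p)$, then $(\mathbb Ew^2)^{1/2}\le C(1+\sigma)/p^2$ for all $n$ and $\sigma$.*

These are proved in Appendices C and D. Together they give the main theorem.

*Proof of Theorem 3.1.* By Theorem 6.2, $w\le W=C(1+\sigma)/(p^2\sqrt\varepsilon)$ with probability at least $1-\varepsilon/3$. Take $q$ from Theorem 6.1, applied with $W$ and $\varepsilon/3$. Choose $\ell\ge1$ with $4q(1-p)^\ell\le1/(2q)$.

With probability tending to one, the first $\lfloor\sqrt n\rfloor$ nodes contain a clique of size $4q\ell$. Divide it into $4q$ groups. Each later node independently misses some group with probability at most $1/(2q)$. By the law of large numbers, the clique is a $q$-core with probability tending to one, and Theorem 6.1 applies.

The construction prescribes the products $\beta_{ij}J_{ij}$, so the values of the couplings do not otherwise affect the beliefs. ∎

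## 7 Discussions and conclusion

On dense spin glasses, a bounded number of calls to an exact solver is enough to answer typical future queries accurately by message passing. Only $O(n)$ edges carry nonzero messages after training, so answering a query costs less than reading the couplings.

**Limitations.** The size of graph required by our proof is enormous, so the theorem gives no numerical prediction at $n=9$. The parameters range over many orders of magnitude, some $\kappa_i$ are negative, and most $\beta_{ij}$ vanish. Accuracy is averaged over nodes and inputs. Theorems 3.2 and 3.3 are proved only for the complete graph.

**Other learning rules.** We have not shown that gradient descent finds accurate parameters. Nor have we analyzed the unsupervised rule of Bouttier et al. (2024). Lemma E.1 does constrain any rule of that kind: to succeed in this ensemble, its output must itself be unstable under small perturbations of the couplings.

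# Appendices

## A Theoretical background

We use the following known results. Those without a citation can be found in Vershynin (2018). "With high probability" means with probability tending to one as $n\to\infty$.

**(A1) Concentration.** A $\lambda$-Lipschitz function of a standard Gaussian vector is, after centering, sub-Gaussian with variance proxy $\lambda^2$.

**(A2) Sudakov's inequality.** If $\mathbb E\sup_{y\in S}g\cdot y\le a$, then $S$ is covered by at most $\exp(Ca^2/\delta^2)$ balls of radius $\delta$ with centers in $S$.

**(A3) Comparison.** Let $X,Y$ be centered Gaussian processes on a finite set, with $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$. For any constants $c_a$,
$$\mathbb E\log\sum_a e^{c_a+X_a}\le\mathbb E\log\sum_a e^{c_a+Y_a}.$$
This is the interpolation step in the proof of the Sudakov–Fernique inequality (Chatterjee, 2005).

**(A4) Operator norms.** For $J\sim\mathcal S(n,p)$ we have $\mathbb E\|J\|^2\le Cn$. For $p=1$, $\|J\|\le3\sqrt n$ with high probability. An $n\times n$ matrix with independent centered entries of $L^4$ norm at most $a$ has expected norm at most $Ca\sqrt n$ (Latała, 2005).

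**(A5) Ground state energy.** For $p=1$, the limit $e_*=\lim n^{-3/2}\,\mathbb E\max H$ exists and is the infimum of the zero-temperature Parisi functional (Auffinger and Chen, 2017). Let $Z\sim\mathcal N(0,1)$ and $c_*=\mathbb E|Z|=\sqrt{2/\pi}$. A constant order parameter $t>0$ gives
$$e_*\le\frac1t\log\mathbb Ee^{t|Z|}-\frac t4=c_*+t\Big(\frac14-\frac1\pi\Big)+O(t^2).$$
Hence $e_*<c_*$.

**(A6) Disorder chaos.** Let $p=1$, and let $H_1,H_2$ have jointly Gaussian couplings with entrywise correlation $\rho\in(0,1)$. For every $\varepsilon>0$ there is $c>0$ such that, with high probability, all $x,x'$ with $|x\cdot x'|\ge\varepsilon n$ satisfy
$$H_1(x)+H_2(x')\le\max H_1+\max H_2-cn^{3/2}.$$
This is inequality (4) of Chen et al. (2018), established in the proof of their Theorem 2.

## B Convergence and expressive power - Full proof

*Proof of Theorem 5.1.* Discard the terms with $a_k=0$. In this proof, constants may depend on $v$ and $G$.

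**Roles of the nodes.** Assign each class its own group among the first $q$ groups of the core. Every visible node chooses one neighbor in the group of its class. The chosen nodes are called *relays*. Let $I_r$ be the set of nodes that chose relay $r$. Write $u_{kr}$ and $v_r$ for the common values of $u_k$ and $v(h)$ on $I_r$, and put $z_r=\sum_{i\in I_r}h_i$. Then $u_k\cdot h=\sum_ru_{kr}z_r$.

From the next $2q$ groups, give each relay two nodes $r^+$ and $r^-$ of its own. From the last $q$ groups, take one *hidden* node for each $k\le R$.

**Parameters.** We specify $\tau_{ij}=\tanh(\beta_{ij}J_{ij})$, which can take any value in $(-1,1)$ on an edge.

| Node | $\kappa$ | $\gamma$ |
|---|---|---|
| visible $i$ | $\eta^{-3}$ | $\eta^8$ |
| relay $r$ | $\eta^{-3}$ | $0$ |
| $r^\pm$ | $\pm1$ | $0$ |
| hidden $k$ | $1/(a_k\eta^8)$ | $0$ |
| any other | $1$ | $0$ |

| Edge | $\tau$ | $\alpha$ |
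|---|---|---|
| $(i,r)$ with $i\in I_r$ | $\eta$ | $\eta^{-3}$ |
| $(r,r^+)$ | $\eta^3$ | $\eta^{-3}$ |
| $(k,r^+)$ and $(k,r^-)$ | $\tau_{kr}=\eta^2a_ku_{kr}$ | $0$ |
| any other | $0$ | $0$ |

Write $f_\tau(x)=\operatorname{artanh}(\tau\tanh x)$. This function is odd, and
$$f_\tau'(x)=\frac{\tau}{1+(1-\tau^2)\sinh^2x}.$$
For $|\tau|\le1/2$ we have $|f_\tau|\le2|\tau|$ and $|f_\tau'|\le|\tau|$. If also $|x|\le1$, then $f_\tau'(x)=\tau(1+O(x^2))$ and $|f_\tau''(x)|\le C|\tau x|$.

**Messages toward the core.** Messages on edges with $\tau=0$ vanish for $t\ge1$. On the edges $i\to r$ and $r\to r^+$, the value of $\alpha$ equals the $\kappa$ of the sender, so the opposite message cancels exactly. Therefore
$$M^t_{i\to r}=x_i:=f_\eta(\eta^5h_i)\quad(t\ge2),\qquad M^t_{r\to r^+}=X_r:=f_{\eta^3}\Big(\eta^{-3}\sum_{i\in I_r}x_i\Big)\quad(t\ge3).$$
Put $Y_r^t=\sum_kf_{\tau_{kr}}(B_k^{t-1})$. For $t\ge3$ we have $B^t_{r^+}=X_r+Y_r^t$ and $B^t_{r^-}=-Y_r^t$, so
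$$B_k^{t+1}=\frac1{a_k\eta^8}\sum_r\Big[f_{\tau_{kr}}(X_r+Y^t_r)-f_{\tau_{kr}}(Y^t_r)\Big].\tag{4}$$

**Convergence.** For all inputs and initializations, $|X_r|\le2\eta^3$ and $|Y_r^t|\le C\eta^2$. By the bound on $f_\tau''$, the derivative of (4) with respect to $Y_r^t$ has absolute value at most
$$C\eta^{-8}\cdot\eta^2\cdot\eta^2\cdot\eta^3=C\eta^{-1}.$$
The derivatives of $Y_r^t$ with respect to the $B_k^{t-1}$ are bounded by $C\eta^2$. Hence the map $(B_k^{t-1})_k\mapsto(B_k^{t+1})_k$ has Lipschitz constant at most $C\eta$, uniformly in $h$.

For small $\eta$, the even and odd subsequences converge linearly to the unique fixed point of this map. After finitely many steps, every message is a Lipschitz function of the last few hidden beliefs. All messages thus converge linearly to a limit independent of $M^0$, which is the unique fixed point of (1).

**Accuracy.** Fix $h$ and let $\eta\to0$. All error terms below are uniform in $t$ and $M^0$. We have $x_i=\eta^6(h_i+o(1))$ and $X_r=\eta^6(z_r+o(1))$. The mean value theorem applied to (4) gives $B_k^t=u_k\cdot h+o(1)$ for $t\ge4$. Successively,
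$$\begin{aligned}
Y_r^t&=\eta^2(v_r+o(1)) &&(t\ge5),\\
M^t_{r^+\to r}=f_{\eta^3}\big(Y_r^{t-1}+(1-\eta^{-3})X_r\big)&=\eta^5(v_r+o(1)) &&(t\ge6),\\
B_r^t&=\eta^2(v_r+o(1)) &&(t\ge6),\\
M^t_{r\to i}=f_\eta\big(B_r^{t-1}-\eta^{-3}x_i\big)&=\eta^3(v_r+o(1)) &&(t\ge7).
\end{aligned}$$
Finally, $B_i^t=\eta^5h_i+\eta^{-3}M^t_{r\to i}=v_r+o(1)$ for $t\ge7$. ∎

## C Supervised learning of Circular BP - Full proofs

In this appendix $J$ is fixed. Put
$$\phi(g)=\frac{F(\sigma g)-F(0)}{\sigma\sqrt n},\qquad \mu(g)=\nabla\phi(g)=\frac{m(\sigma g)}{\sqrt n}.$$
The function $\phi$ is even, convex and nonnegative, and $\|\mu\|\le1$. Gaussian integration by parts gives
$$\mathbb E\,g\cdot\mu(g)=\mathbb E\operatorname{tr}\nabla^2\phi(g)=w.\tag{5}$$
Since $(1-|m_i|)^2\le1-|m_i|\le1-m_i^2$, we also have
$$\mathbb E\|\xi-m\|^2\le\mathbb E\sum_i(1-|m_i|)\le\frac{w\sqrt n}{\sigma}.\tag{6}$$

**Lemma C.1.** *For $\delta\in(0,1)$, there are at most $\exp(Cw^2/\delta^6)$ balls of radius $\delta$, centered in the unit ball, whose union contains $\mu(g)$ with probability at least $1-\delta^2$.*

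*Proof.* Let $\phi^*(y)=\sup_g(g\cdot y-\phi(g))\ge0$. By convexity, $\phi(g)+\phi^*(\mu(g))=g\cdot\mu(g)$. By (5), both terms on the left have expectation at most $w$.

The set $S=\{\phi^*\le w/\delta^2\}$ lies in the unit ball because $\phi$ is 1-Lipschitz. By Markov's inequality, it contains $\mu(g)$ with probability at least $1-\delta^2$. Moreover,
$$\mathbb E\sup_{y\in S}g\cdot y\le\mathbb E\phi+w/\delta^2\le2w/\delta^2.$$
Now apply (A2). ∎

**Lemma C.2.** *Expand $\phi=\sum_\nu\phi_\nu\mathrm{He}_\nu$ in any orthonormal coordinates of $\mathbb R^n$. For every integer $D\ge1$,*
$$\sum_{|\nu|>D}|\nu|\,\phi_\nu^2\le\frac{3w}{\sqrt D}.$$

*Proof.* Let $g_t=g\cos t+g'\sin t$, where $g'$ is an independent copy of $g$. The derivative $\dot g_t$ is a standard Gaussian vector independent of $g_t$. The Frobenius norm of a positive semidefinite matrix is at most its trace, so (5) gives $\mathbb E\|\nabla^2\phi(g_t)\dot g_t\|\le w$. Integrating in $t$ and using $\|\mu\|\le1$,
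$$2\sum_{\nu\ne0}|\nu|\phi_\nu^2\big(1-\cos^{|\nu|-1}t\big)=\mathbb E\|\mu(g_t)-\mu(g)\|^2\le2\,\mathbb E\|\mu(g_t)-\mu(g)\|\le2tw .$$
Take $t=D^{-1/2}$. For $|\nu|>D$ we have $1-\cos^{|\nu|-1}t\ge1-e^{-1/2}>1/3$. ∎

*Proof of Theorem 6.1.* For a sufficiently large absolute constant $C_0$, set
$$D=\Big\lceil\frac{C_0W^2}{\varepsilon^4}\Big\rceil,\quad \delta^2=\frac{\varepsilon^2}{C_0D},\quad K=\big\lceil e^{C_0W^2/\delta^6}\big\rceil,\quad N'=\Big\lceil\frac{C_0(K+1)^D}{\varepsilon^2}\Big\rceil,\quad \Lambda=\log\frac{C_0}\varepsilon .$$
Then $\log(K+N')\le CW^{10}/\varepsilon^{22}$. Take an integer $q\ge\max\{2^K,\ D(K+1)^D,\ W/\delta^4\}$.

**The subspace.** Call $g$ typical if $\mu(g)$ lies in one of the balls of Lemma C.1 and $\|\mu(g)-\xi(\sigma g)/\sqrt n\|\le\delta$. By (6) and $\sigma\sqrt n\ge W/\delta^4$, the probability that $g$ is not typical is at most $2\delta^2$.

Partition the typical inputs into cells according to the first ball containing $\mu(g)$, and let $p_c$ be the probabilities of the cells. A test input falls in a cell missed by the first $K$ examples with probability
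$$\sum_cp_c(1-p_c)^K\le\frac{e^{CW^2/\delta^6}}K\le\delta^2.$$
If it shares a cell with example $b\le K$, then $\|\mu(g)-\xi^b/\sqrt n\|\le3\delta$. Setting the non-visible coordinates to zero moves $\xi^b/\sqrt n$ by at most $q^{-1/2}\le\delta$. Averaging over the examples and the test input,
$$\mathbb E\operatorname{dist}(\mu(g),V)^2\le16\delta^2+3\delta^2.\tag{7}$$

**The polynomial.** Condition on $V$, and extend its orthonormal basis to a basis of $\mathbb R^n$. Let $P$ be the part of the Hermite expansion of $\phi$ indexed by the $\nu$ used in the procedure. Then $\mathbb E_g\|\mu-\nabla P\|^2$ is the sum of $|\nu|\phi_\nu^2$ over the omitted indices.

Coefficients of odd total degree vanish because $\phi$ is even. Let $|\nu^\perp|$ be the degree in the coordinates orthogonal to $V$. Any other omitted index with $0<|\nu|\le D$ satisfies $|\nu|\le D|\nu^\perp|$, and
$$\sum_\nu|\nu^\perp|\phi_\nu^2=\mathbb E_g\operatorname{dist}(\mu(g),V)^2.$$
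Lemma C.2 and (7) therefore give $\mathbb E\|\mu-\nabla P\|^2\le3W/\sqrt D+19D\delta^2$.

The fields $\psi_\nu$ are orthonormal in the Gaussian $L^2$ space of vector fields, and there are at most $(K+1)^D$ of them. Each empirical coefficient is an unbiased estimate of $\mathbb E\,\xi\cdot\psi_\nu$, with variance at most $n/N'$. The orthogonal projection of $\xi$ onto their span is at least as close to $\xi$ as $\sqrt n\,\nabla P$ is. Together with (6), this gives
$$\frac1n\mathbb E\|\hat v-\xi\|^2\le C\Big(\frac W{\sqrt D}+D\delta^2\Big)+\frac{(K+1)^D}{N'}.\tag{8}$$

**The parameters.** The field $\hat v$ is the gradient of an even polynomial on $V$. Powers of linear forms span the homogeneous polynomials of each degree. Hence $\hat v$ is a linear combination of at most $(K+1)^D$ fields $u(u\cdot g)^{2j-1}$, with $u\in V$ and $2j\le D$.

We now use a standard device (Pinkus, 1999). All odd Taylor coefficients of $\tanh$ are nonzero. Solving a Vandermonde system gives constants $c_1,\dots,c_j$ such that
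$$\zeta^{1-2j}\sum_{l=1}^jc_l\tanh(l\zeta z)\longrightarrow z^{2j-1}\qquad(\zeta\to0).$$
Thus $\Lambda\hat v(h/\sigma)$ is a pointwise limit of maps (2) with $u_k\in V$ and $R\le D(K+1)^D\le q$. Vectors in $V$ are constant on the at most $2^K$ classes defined by the first $K$ labels, so Theorem 5.1 applies.

By bounded convergence, we can choose $\zeta$ and then $\eta$, depending only on $\hat v$, $\sigma$ and the core, so that
$$\mathbb E_g\sup_{M^0,\,t\ge7}\ \frac1n\sum_{i\text{ visible}}\big(\tanh B_i^t-\tanh(\Lambda\hat v_i(g))\big)^2\le\delta^2.$$
For $s=\pm1$ and real $y$, we have $|\tanh(\Lambda y)-s|\le4|y-s|+2e^{-\Lambda}$. This follows by considering separately whether $|y-s|\le1/2$. The non-visible nodes contribute at most $1/q$ to the loss.

Combining these bounds with (6) and (8), the quantity in condition 2 of $\varepsilon$-accuracy has expectation at most $\varepsilon^2$ over the examples, provided $C_0$ is large. Markov's inequality completes the proof. ∎

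## D Width of dense spin glasses - Full proof

*Proof of Theorem 6.2.* Put $a(s)=\mathbb E_gF(sg)-F(0)$. This function is convex and nonnegative, with $a(0)=0$, and $a'(\sigma)=w\sqrt n$ by (5). We first show that
$$\|a(p\sqrt k)\|_{L^2}\le Ck\sqrt n\qquad\text{for integers }1\le k\le n.\tag{9}$$

Extend $J$ to a sample of $\mathcal S(n+k,p)$. Let $Z_r$ and $\langle\cdot\rangle_r$ be the partition function and the Gibbs average of the first $r$ spins, with zero input. Put $\ell_r=\sum_{i<r}J_{ri}x_i$. We have $Z_r\ge2Z_{r-1}$ and $2Z_{r-1}/Z_r=\langle e^{-x_r\ell_r}\rangle_r$. By Jensen's inequality,
$$0\le\log(Z_r/Z_{r-1})\le\log2+\langle x_r\ell_r\rangle_r .$$
Let $J^{(r)}$ be the coupling matrix of these $r$ spins. Since the spins are exchangeable, (A4) gives
$$\mathbb E\langle\ell_r^2\rangle_r=\frac1r\,\mathbb E\langle\|J^{(r)}x\|^2\rangle_r\le\mathbb E\|J^{(r)}\|^2\le Cr.$$
Summing the increments, $\|\log(Z_{n+k}/Z_n)\|_{L^2}\le Ck\sqrt n$.

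Restricting all the new spins to the value $+1$ shows that
$$\log Z_{n+k}\ge F(y)+\sum_{n<b<c}J_{bc},\qquad y_i=\sum_{b>n}J_{bi}.$$
Write each new coupling as a Bernoulli variable times a Gaussian. Averaging over the Bernoulli variables replaces $y$ by a vector distributed as $p\sqrt k\,g$. Convexity of $F$ then gives $a(p\sqrt k)\le\mathbb E[\log(Z_{n+k}/Z_n)\mid J]$, which proves (9).

Take $k=\lceil4\sigma^2/p^2\rceil$ and $s=p\sqrt k\ge2\sigma$. Convexity gives $a(s)\ge(s-\sigma)a'(\sigma)\ge sw\sqrt n/2$. If $k\le n$, then (9) yields $\|w\|_{L^2}\le C\sqrt k/p$. If $k>n$, then (5) gives $w\le\sqrt n\le\sqrt k$. In both cases the theorem follows. ∎

## E Failure of Belief Propagation - Full proofs

Here $p=1$ and $\sigma$ is fixed. Let $J^\rho=\rho J+\sqrt{1-\rho^2}\,J'$, where $J'$ is an independent copy of $J$. A sequence of sign vectors $u=u_n(J,h)$ is *stable* if
$$\lim_{\rho\uparrow1}\limsup_{n\to\infty}\frac1n\mathbb E\|u(J,h)-u(J^\rho,h)\|^2=0.$$
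It is *tame* if, for every $\varepsilon>0$, there are finitely many stable sequences $u^l$ with $\limsup_n n^{-1}\mathbb E\min_l\|u-u^l\|^2\le\varepsilon$.

**Lemma E.1.** *If $u$ is tame, then $\mathbb E|u\cdot m|=o(n)$.*

*Proof.* It suffices to treat stable $u$. A sample $x\sim\pi_h$ satisfies
$$\mathbb E[\max H-H(x)]\le n\log2+2\,\mathbb E\|h\|_1=O(n).$$
Fix $\rho\in(0,1)$, and let $J_1,J_2$ be conditionally independent copies of $J$ given $J^\rho$. They have correlation $\rho^2$. By (A6), independent samples from their two Gibbs measures, with the same input $h$, have inner product $o_P(n)$. Jensen's inequality gives $\mathbb E(m(J_1)\cdot m(J_2))^2=o(n^2)$.

Condition on $(J^\rho,h)$ and apply Cauchy–Schwarz to $u(J^\rho)^{\otimes2}$ and the conditional mean of $m(J)^{\otimes2}$. This gives
$$\mathbb E\big(u(J^\rho)\cdot m(J)\big)^2\le n\Big(\mathbb E\big(m(J_1)\cdot m(J_2)\big)^2\Big)^{1/2}=o(n^2).$$
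Let $\rho\uparrow1$ and use stability. ∎

Call $c\in\mathbb R^n$ *admissible* if it takes at most two values, or if $c_j$ is a nondecreasing function of $h_j$.

**Lemma E.2.** *For every $\varepsilon>0$ there is $\delta>0$ such that, with high probability, all sign vectors $u$ and all admissible $c$ satisfy*
$$\#\{j:|(Ju)_j/\sqrt n-c_j|\le\delta\}\le\varepsilon n .$$

*Proof.* Condition on $h$. On the event $\|J\|\le3\sqrt n$, we may clip $c$ to $[-4\sqrt n,4\sqrt n]$ and round it to multiples of $\delta$, at the cost of replacing $\delta$ by $2\delta$. For large $n$ this leaves at most $3^n$ vectors $c$.

For fixed $u$, the Gaussian vector $Ju/\sqrt n$ has covariance $((n-2)I+uu^\top)/n\succeq I/2$. Every set of its coordinates therefore has joint density at most 1. A union bound over $u$, $c$ and the set of coordinates gives failure probability at most $12^n(4\delta)^{\varepsilon n}+o(1)$. Take $\delta$ small. ∎

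On this event, perturbing $Ju/\sqrt n-c$ by a vector of squared norm $O(\varepsilon\delta^2n)$ changes only $O(\varepsilon n)$ signs. Now let $u,u'$ be stable, and let $\chi$ be a fixed nondecreasing function, applied coordinatewise. It follows from this observation and (A4) that
$$\operatorname{sgn}\big(Ju/\sqrt n-\chi(h)\big)\quad\text{and}\quad\operatorname{sgn}\big(Ju/\sqrt n-\chi(u')\big)\quad\text{are stable.}\tag{10}$$

*Proof of Theorem 3.2.* Put $s^t=\operatorname{sgn}B^t$. We show by induction on $t\ge1$ that $s^t$ is tame and that
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac1n\mathbb E\,\#\{j:|B_j^t|\le\delta\sqrt n\}=0.\tag{11}$$

**First iteration.** Given $h$, the variable $B_j^1-h_j=\sum_if(h_i,J_{ij})$ is a sum of independent centered terms bounded by $|J_{ij}|$. Its variance is of order $n$ with high probability, so the central limit theorem gives (11). The function $f$ is 1-Lipschitz in each argument, so $\mathbb E(B_j^1(J)-B_j^1(J^\rho))^2\le2(1-\rho)n$. With (11), this shows that $s^1$ is stable.

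**Form of the later iterations.** Assume the claim up to time $t$. Extend $f$ by $f(\pm\infty,J)=\pm J$. Put $\theta_j=h_j$ if $t=1$, and $\theta_j=s_j^{t-1}\cdot\infty$ if $t\ge2$. We will use
$$\partial_xf(x,J)=\frac{\sinh2J}{\cosh2x+\cosh2J},\qquad|\partial_xf(x,J)|\le e^{2|J|-2|x|}.\tag{12}$$
Messages are bounded by $\max|J_{ij}|$, which is at most $\log n$ with high probability. For $t=1$ we have $M^t_{j\to i}=f(\theta_j,J_{ij})$ exactly. For $t\ge2$ this holds up to an error $1/n$ whenever $|B_j^{t-1}|\ge n^{1/4}$. Hence, outside $o_P(n)$ nodes $j$,
$$B_j^{t+1}=h_j+(Js^t)_j-\sum_ir(B_i^t,\theta_j,J_{ij})+O(1),$$
where
$$r(b,\theta,J)=J\operatorname{sgn}b-f\big(b-f(\theta,J),J\big).$$
By (12), $r$ is nondecreasing in $\theta$. So is the random function
$$\chi(\theta)=n^{-1/2}\sum_i\mathbb E_Z\,r(B_i^t,\theta,Z),$$
where $Z$ is an independent standard Gaussian.

We claim that the sum of the $r$ terms can be replaced by $\sqrt n\,\chi(\theta_j)$. Integrating from $B_i^t$ to $s_i^t\cdot\infty$ gives
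$$r(B_i^t,\theta,J)=\int_{\mathbb R}v_i^y\,\partial_xf\big(y-f(\theta,J),J\big)\,dy,$$
where $v_i^y$ depends only on $B_i^t$ and $y$, and $|v_i^y|\le\mathbf 1\{|B_i^t|\le|y|\}$.

Let $\vartheta$ be one of the three vectors $h$, $(+\infty,\dots,+\infty)$ and $(-\infty,\dots,-\infty)$. Define
$$X^y_{ji}=\partial_xf\big(y-f(\vartheta_j,J_{ij}),J_{ij}\big)-\mathbb E_Z\,\partial_xf\big(y-f(\vartheta_j,Z),Z\big).$$
By (12), these entries have $L^4$ norm at most $Ce^{-2|y|}$ given $h$. Given $h$, each strict triangular part has independent centered entries. Thus (A4) gives $\mathbb E\|X^y\|\le Ce^{-2|y|}\sqrt n$.

By (11), $\|v^y\|=o_P(\sqrt n)$ uniformly for $|y|\le\log n$, and $\|v^y\|\le\sqrt n$ always. Hence $\int\|X^yv^y\|\,dy=o_P(n)$. Each $\theta_j$ equals $\vartheta_j$ for one of the three choices, so the claim follows. Outside $o_P(n)$ coordinates,
$$B^{t+1}/\sqrt n=Js^t/\sqrt n-\chi(\theta)+e,\qquad\|e\|=o_P(\sqrt n).\tag{13}$$

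**Induction step.** The vector $\chi(\theta)$ is admissible, so (13) and Lemma E.2 give (11) at time $t+1$.

To prove tameness, fix $\varepsilon$ and take $\delta$ from Lemma E.2. With high probability, all but $\varepsilon n$ coordinates of $Js^t/\sqrt n$ are bounded by $3/\sqrt\varepsilon$. Clipping $\chi$ at $\pm4/\sqrt\varepsilon$ therefore changes at most $\varepsilon n$ signs of $Js^t/\sqrt n-\chi(\theta)$, and it preserves admissibility.

Next, replace the clipped $\chi$ by a member of a fixed finite family of nondecreasing functions, with squared error at most $\varepsilon\delta^2n$ with high probability. For $t\ge2$ it suffices to round its two values. For $t=1$, round its values and move its jumps to a fine grid of quantiles of $h_j$.

Finally, replace $s^t$, and also $s^{t-1}$ if $t\ge2$, by sufficiently accurate stable approximations from finite lists. By (10), the resulting sign vector belongs to a finite list of stable vectors. By (13), (A4) and Lemma E.2, it differs from $s^{t+1}$ in $O(\varepsilon n)$ coordinates in expectation. Thus $s^{t+1}$ is tame.

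**Conclusion.** By (11), $\mathbb E\|\tanh B^T-s^T\|^2=o(n)$. Lemma E.1 gives $\mathbb E|s^T\cdot m|=o(n)$. By (3) and Theorem 6.2, $\mathbb E\|m\|^2=n-o(n)$. The expected loss therefore tends to $(1+1)/4=1/2$. ∎

## F Learning with strong inputs - Full proofs

Here $p=1$, $\sigma_n\to\infty$ and $\sigma_n=o(\sqrt n)$. Put $k=\lfloor\sigma_n^2\rfloor$. By (A5), we can fix $s_0\in(3/4,1)$ with
$$e_*(3-s_0)/2<c_*.\tag{14}$$
For large $n$, the strengths $\sqrt k$ and $s_0\sqrt k$ both lie in $[\sigma_n/2,\sigma_n]$. Write $d_H$ for Hamming distance.

**Lemma F.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\mathcal D\subseteq\{\pm1\}^n$ be a nonempty random set such that $(J,\mathcal D)$ is independent of $g$. Suppose that $\log|\mathcal D|$ is bounded by a deterministic $o(k)$. Then, for all large $n$,*
$$\max_{s\in\{s_0,1\}}\mathbb E\,d_H\big(\xi(s\sqrt k\,g),\mathcal D\big)>\varepsilon_0n .$$

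*Proof.* We show that otherwise $e_*$ would be close to its replica-symmetric value $c_*$. Take a small $\rho\in(0,1/2)$, put $\varepsilon_0=\rho^3$, and suppose that the conclusion fails along a subsequence.

For a Gaussian process $X$ independent of $(J,\mathcal D)$, define its gain to be
$$\frac1{k\sqrt n}\Big(\mathbb E_X\log\sum e^{H(x)+X}-F(0)\Big),$$
where the sum runs over the index set of $X$. We use three gains:

- $A(s)$ is the gain of $s\sqrt k\,g\cdot x$. We write $A_S(s)$ when the sum is restricted to $x\in S$.
- $\Gamma(s)$ is the gain of $s\sqrt{k/n}\,H'(x)$, where $H'$ is an independent copy of $H$.
- $\Psi(s)$ is the gain of $s\sum_{a\le k}y_a\,g_a\cdot x$, indexed by $x$ and $y\in\{\pm1\}^k$, where the $g_a$ are independent standard Gaussian vectors.

The gains $A$, $\Gamma$ and $\Psi$ are nonnegative by Jensen's inequality. By (9), $\|A(s)\|_{L^2}\le C$ for $0\le s\le1$.

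**Step 1: two consequences of symmetry.** The Hamiltonian $H+s\sqrt{k/n}\,H'$ has the law of $\sqrt{1+s^2k/n}\,H$. At any inverse temperature of at least 1, the Gibbs average of $H$ is within $n\log2$ of its maximum. Integrating in the inverse temperature gives, for fixed $s$,
$$\mathbb E\Gamma(s)=s^2e_*/2+o(1).\tag{15}$$

Adding independent standard Gaussian couplings among the spins $y_a$ changes $\mathbb E\Psi(s)$ by $O(k^{3/2})/(k\sqrt n)=o(1)$. The modified gain is convex in $s$, and at $s=1$ it describes $\mathcal S(n+k,1)$. By symmetry among the edges, its expected derivative at $s=1$ is at most
$$\frac1{k\sqrt n}\cdot\frac{kn}{\binom{n+k}2}\,\mathbb E\max H_{n+k}=2e_*+o(1).$$
Therefore
$$\mathbb E\Psi(1)-\mathbb E\Psi(s_0)\le2(1-s_0)e_*+o(1).\tag{16}$$

**Step 2: comparisons.** At Hamming distance $d$, the processes defining $A$ and $\Gamma$ have increment variances $4s^2kd$ and $4s^2kd(1-d/n)$. If $S$ is a Hamming ball of radius $\rho n/2$, then (A3) gives
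$$\Gamma(s)\le A(s),\qquad A_S(s)\le\Gamma\big(s/\sqrt{1-\rho}\big).\tag{17}$$

As in the proof of Chevet's inequality, the increments of $\sum_ay_ag_a\cdot x$ are dominated by those of $\sqrt k\,g\cdot x+\sqrt n\,g'\cdot y$, where $g'$ is an independent standard Gaussian vector in $\mathbb R^k$. Indeed, for normalized overlaps $R_x,R_y$, this amounts to $1-R_xR_y\le(1-R_x)+(1-R_y)$. Hence
$$\Psi(s)\le A(s)+sc_*+n^{-1/2}\log2.\tag{18}$$

For a lower bound, let $z$ be the center of $S$. Decompose $g_a=\zeta_az/\sqrt n+g_a^\perp$ with $g_a^\perp$ orthogonal to $z$, and keep only the term $y_a=\operatorname{sgn}\zeta_a$. For $x\in S$, the parallel components contribute at least $(1-\rho)\sqrt n\sum_a|\zeta_a|$.

The vector $\sum_ay_ag_a^\perp$ has the law of $\sqrt k\,g^\perp$. Restoring the missing component of $g$ changes the expected logarithm by at most $\sqrt{kn}$. Thus
$$\Psi(1)\ge A_S(1)+(1-\rho)c_*-k^{-1/2}.\tag{19}$$

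**Step 3: localization.** Fix $s\in\{s_0,1\}$ and draw $x\sim\pi_{s\sqrt kg}$. By (6) and Theorem 6.2, $\mathbb Ed_H(x,\xi)=O(\sqrt n)$, so $\mathbb Ed_H(x,\mathcal D)\le2\rho^3n$. Let $S_z$ be the ball of radius $\rho n/2$ around $z\in\mathcal D$. Then $x$ lies outside all these balls with probability at most $4\rho^2$.

Call $(J,\mathcal D)$ good if the conditional probability of this event is at most $1/4$ for both values of $s$. The pair is good with probability at least $1-32\rho^2$.

Let $F_z$ be the log-partition function restricted to $S_z$. For a good pair, with probability at least $1/2$ over $g$, the balls carry at least half of the Gibbs mass. On that event,
$$F(s\sqrt kg)-\max_zF_z(s\sqrt kg)\le\log(2|\mathcal D|).$$
Both terms are $\sqrt{kn}$-Lipschitz in $g$. By (A1), their difference has mean at most $\log(2|\mathcal D|)+C\sqrt{kn}$. Also by (A1),
$$\mathbb E_g\max_zF_z\le\max_z\mathbb E_gF_z+\sqrt{2kn\log|\mathcal D|}.$$
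Uniformly over good pairs, we obtain
$$A(s)\le\max_{z\in\mathcal D}A_{S_z}(s)+o(1).\tag{20}$$
By Cauchy–Schwarz, the remaining pairs contribute at most $C\rho$ to $\mathbb EA(s)$.

**Step 4: contradiction.** Combining (15) with (17)–(20) gives
$$\mathbb E\Psi(1)\ge c_*+\frac{e_*}2-C\rho-o(1),\qquad \mathbb E\Psi(s_0)\le s_0c_*+\frac{s_0^2e_*}2+C\rho+o(1).$$
Substituting into (16) and dividing by $1-s_0$ yields
$$c_*\le\frac{e_*(3-s_0)}2+\frac{C\rho}{1-s_0}.$$
For sufficiently small $\rho$, this contradicts (14). ∎

*Proof of Theorem 3.3.* Suppose that, along a subsequence, the expected loss is at most $\varepsilon_1$ at both strengths $\sqrt k$ and $s_0\sqrt k$. Work at either strength. Let $(h^0,\xi^0)$ be the test pair and $(h^a,\xi^a)_{1\le a\le N}$ the examples. Write $\mathsf H$ for entropy in bits and $\mathsf h$ for the binary entropy function.

Rounding the prediction to signs and using (6) estimates $\xi^0$ with expected Hamming error at most $9\varepsilon_1n$. By Fano's inequality, applied coordinatewise, and the concavity of $\mathsf h$,
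$$\mathsf H(\xi^0\mid\xi^1,\dots,\xi^N,h^0,\dots,h^N)\le n\,\mathsf h(9\varepsilon_1).$$

We next show that the inputs carry little information about the labels. Given $J$, the nearest center from Lemma C.1 approximates $\xi^0/\sqrt n$ with mean squared error at most $C\delta^2+o(1)$, on average over $J$. Fano's inequality gives
$$\mathsf H(\xi^0\mid J)\le C\,\mathbb Ew^2/\delta^6+n\,\mathsf h(C\delta^2+o(1)).$$
Since $\mathbb Ew^2=O(k)=o(n)$ and $\delta$ is arbitrary, $\mathsf H(\xi^0\mid J)=o(n)$. The inputs are independent of $J$, so the mutual information between all the labels and all the inputs is at most $(N+1)\mathsf H(\xi^0\mid J)=o(n)$. Therefore
$$\mathsf H(\xi^0\mid\xi^1,\dots,\xi^N)\le n\,\mathsf h(9\varepsilon_1)+o(n).\tag{21}$$

The training labels divide the nodes into at most $2^N$ classes. Let $n_c$ be the size of class $c$, and let $l_c$ be the number of its nodes with $\xi_i^0=1$. The joint law of the labels is invariant under permutations of the nodes. Given the training labels and the $l_c$, the vector $\xi^0$ is therefore uniform among all compatible arrangements. Hence the left side of (21) is at least
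$$\mathbb E\sum_c\log_2\binom{n_c}{l_c}\ \ge\ \mathbb E\sum_c\min(l_c,n_c-l_c)\ =\ \mathbb E\,d_H(\xi^0,\mathcal D),$$
where $\mathcal D$ is the set of sign vectors that are constant on each class. This set has at most $2^{2^N}$ elements and does not depend on the test input.

Choose $\varepsilon_1<1/18$ with $\mathsf h(9\varepsilon_1)<\varepsilon_0$. The union of the sets $\mathcal D$ obtained at the two strengths contradicts Lemma F.1. ∎
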